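# Exact simulation of conditioned small-noise diffusions with analytic coefficients at polylogarithmic cost

Claude

*Autonomous unpublished manuscript*

**Keywords:** diffusion bridges; exact simulation; rare events; rejection sampling; small noise; unbiased likelihood estimation

We consider an elliptic diffusion with analytic coefficients and noise of size $\varepsilon$, in a fixed dimension and on a fixed time interval. We show that its bridges between points of a bounded set can be sampled exactly, at given times, with an expected number of real operations that is polynomial in $\log(1/\varepsilon)$. The same holds for the diffusion conditioned to end in a fixed semi-algebraic set that is the closure of its interior. At the same cost we obtain non-negative unbiased estimators, with bounded relative variance, of the transition density and of the probability of the conditioning event. We need a tail condition, which holds for the logistic growth model and for uniformly elliptic diffusions whose coefficients and their first derivatives are bounded. The most likely path need be neither unique nor non-degenerate. If analyticity is replaced by bounds on finitely many derivatives, even approximate simulation costs a power of $1/\varepsilon$.

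## 1. Introduction

Many models in population dynamics, chemistry and engineering describe a deterministic motion perturbed by weak noise. They take the form of a stochastic differential equation (SDE)

$$
\mathrm dX_t=b(X_t)\,\mathrm dt+\varepsilon\,\sigma(X_t)\,\mathrm dB_t,\qquad X_0=x\in\mathbf R^d,\quad t\in[0,T], \tag{1}
$$

where $B$ is a $d$-dimensional Brownian motion and $0<\varepsilon\le1$. One wants to simulate $X$, to simulate it conditionally on its end point, and to evaluate its transition density. The last two tasks typically involve probabilities that are exponentially small in $\varepsilon^{-2}$ (Freidlin and Wentzell 1998).

Beskos and Roberts (2005) and Beskos, Papaspiliopoulos and Roberts (2006) showed that, for a class of scalar diffusions, retrospective rejection sampling performs these tasks with no discretization error. The second paper also found a regime where the method is slow. For the logistic growth model it beat the Euler scheme except when the noise was small relative to the growth rate, and the authors asked for a theoretical analysis of this variation. Their algorithm inspects the path at a number of times of order at least $\varepsilon^{-2}$ in that example. For a bridge, its acceptance probability is typically exponentially small in $\varepsilon^{-2}$. We ask whether such costs are the price of exactness.

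Later work has greatly widened the class of diffusions that can be simulated. Blanchet and Zhang (2020) treated general multivariate diffusions, with infinite expected cost. Blanchet, Jin and Liu (2026) achieved finite expected cost for uniformly elliptic diffusions with bounded coefficients and first derivatives. Their cost is linear in the horizon for the free process and polynomial for bridges. Rescaling (1) to unit noise gives the horizon $T/\varepsilon^2$, so these samplers also take at least of order $\varepsilon^{-2}$ steps. The bridge methods of Bladt and Sørensen (2014) and Mider *et al.* (2019) are Markov chains with the bridge law as invariant distribution.

In rare-event simulation, importance sampling based on subsolutions can make the relative variance subexponential in $\varepsilon^{-2}$ (Dupuis and Wang 2007). Vanden-Eijnden and Weare (2012) obtain vanishing relative error under regularity assumptions on the associated control problem. These methods produce weighted paths of another SDE, which must itself be simulated.

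We show that, for analytic elliptic coefficients and under a tail condition, all three tasks can be carried out without bias at a cost polynomial in $\log(1/\varepsilon)$. The degree of the polynomial depends only on the dimension. The drift need not be a gradient, and $\sigma$ may depend on the state. The bound is uniform over end points in a bounded set, including those where several most likely paths compete or merge. We also show that no finite degree of smoothness can replace analyticity.

Several ingredients are known. Approximating a transition density by the exponential of an action, and reducing it to a finite-dimensional Laplace integral, are classical (Molchanov 1975; Kifer 1976). So are broken extremals and Jacobi's theorem on conjugate points (Milnor 1963). Randomized parametrix series appear in Bally and Kohatsu-Higa (2015), and Blanchet *et al.* (2026) turn them into acceptance tests. We add two things: an acceptance test that stays efficient over time steps that do not shrink with $\varepsilon$, and a proposal for the resulting Laplace integral that stays efficient however degenerate its minimum is.

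Section 2 gives the assumptions and the main theorem. Sections 3 and 4 deal with nearby and with distant end points. Section 5 bounds the cost from above and, for finite smoothness, from below. Applications follow in Section 6 and closing remarks in Section 7. The propositions are proved in the Appendix.

## 2. Rejection sampling with small noise

Write $a=\sigma\sigma^{\mathsf T}$ and $\ell=\log(\mathrm e/\varepsilon)$. Let $\mathcal N_v$ be the centred Gaussian density with covariance $vI$. A ball with no stated centre is centred at the origin. An *$\alpha$-coin* is a $\{0,1\}$-valued variable with mean $\alpha$.

We use the real-number cost model of Blanchet *et al.* (2026). Arithmetic operations, comparisons, square roots, exponentials, logarithms, and uniform or Gaussian draws cost one unit each. So does a point evaluation of $b$, of $\sigma$, or of the function $A$ below.

We impose two conditions. The coefficients and $A$ may depend on $\varepsilon$, but the constants may not.

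1. *(Analyticity.)* The process does not explode. For every ball there is a constant $\Lambda$ such that $a\succeq\Lambda^{-1}I$ on the ball, and $a,b$ extend holomorphically to its complex $\Lambda^{-1}$-neighbourhood, where they are bounded by $\Lambda$.

Under Condition 1, $X$ has a smooth positive transition density $p_t(x,y)$, which we use to define its bridges.

2. *(A crude coin.)* There are a constant $\lambda\ge1$ and a function $A$, bounded by a constant on each ball and satisfying $A(y)\le\lambda(1+|y|)$, with the following property. For all $x,y$ and $0<t\le T$, a $p_t(x,y)/M_t(x,y)$-coin can be produced at expected cost at most $\lambda\ell$, where

$$
M_t(x,y)=(\varepsilon^2t)^{-d/2}\exp\Big\{\lambda(1+|x|+|y|)+\frac1{\varepsilon^2}\Big(A(y)-A(x)+\lambda t-\frac{|y-x|^2}{\lambda t}\Big)\Big\}. \tag{2}
$$

Condition 2 implies $p\le M$. It allows $M$ to exceed $p$ by a factor exponential in $\varepsilon^{-2}$, and existing exact algorithms supply it.

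**Proposition 1.** *Given Condition 1, Condition 2 holds in each of the following cases.*

(i) *The functions $b,\sigma$ and their first derivatives are continuous and bounded, and $a$ is uniformly elliptic.*

(ii) *We have $d=1$ and $\sigma=1$. With $A(u)=\int_0^ub$, there is a constant $k$ such that, for all $u$,*
$$
-k\le\tfrac12(b^2+\varepsilon^2b')(u)\le k(1+\mathrm e^{ku}),\qquad A(u)\le k(1+|u|).
$$

Fix $R>0$ and a set $U\subset\mathbf R^d$ that is semi-algebraic, that is, a finite Boolean combination of polynomial inequalities. We assume that $U$ is the closure of its interior and meets the ball of radius $R$. For $|x|,|y|\le R$ we consider two targets $\mathbb Q$, with normalizing constants $Z$:

- the law of $X$ given $X_T=y$, with $Z=p_T(x,y)$;
- the law of $X$ given $X_T\in U$, with $Z=\mathrm P[X_T\in U]$.

Taking $U=\mathbf R^d$ gives the unconditioned process.

Throughout, $C$ and $c$ are positive constants that depend only on $d,T,R,U$ and the constants in the two conditions. The letter $\kappa$ denotes an exponent that depends **only on $d$**. All three may change from one occurrence to the next, and the algorithms may use their values.

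**Theorem 1.** *Under Conditions 1 and 2, the following hold for both targets and all $\varepsilon\in(0,1]$.*

(a) *Let $0<t_1<\dots<t_n<T$, with $n\ge1$, and let $\Delta$ be the smallest of $1$ and the $n+1$ gaps. Then $(X_{t_1},\dots,X_{t_n},X_T)$ can be drawn exactly under $\mathbb Q$ at expected cost at most $Cn\log^\kappa(\mathrm e/(\varepsilon\Delta))$.*

(b) *For every $n\ge1$, a variable $\hat Z\ge0$ with $\mathrm E[\hat Z]=Z$ and $\operatorname{Var}[\hat Z]\le Z^2/n$ can be generated at expected cost at most $Cn\ell^\kappa$.*

The proof is completed in Section 5. We call a function *computable* if its values can be found to within $2^{-j}$ at cost $Cj^\kappa$. Three standard facts will be used.

**(F1) Coins from approximations** (Devroye 1986, Section IV.5). If $\alpha\in[0,1]$ can be found to within $2^{-j}$ at cost $C(j+L)^\kappa$, with $L\ge1$, then an exact $\alpha$-coin has expected cost at most $CL^\kappa$. One refines the approximation until its comparison with a uniform variable is settled. Stage $j$ is reached with probability $O(2^{-j})$.

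**(F2) Interpolation.** Let $Q$ be a real cube, and $Q^*$ the concentric closed polydisc whose radius is eight times the half-side of $Q$. Interpolate a bounded holomorphic function on $Q^*$ at an equispaced grid of $Q$, with degree $j$ in each variable. By Hermite's formula, applied to each variable in turn, the error is $O(2^{-j})$ on the polydisc of one eighth of that radius. Errors in the data are amplified by at most $C^j$.

**(F3) Quantifier elimination** (Renegar 1992; Basu *et al.* 2006, Chapter 14). Say that a first-order formula over the reals has *size* at most $L$ if its length and the degrees of its polynomials are at most $L$. Suppose that the number of variables is bounded in terms of $d$. Then an equivalent quantifier-free formula of size at most $CL^\kappa$ can be found with $CL^\kappa$ arithmetic operations and comparisons. In particular, sentences can be decided at this cost.

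## 3. The case of nearby end points

In this section we fix a radius $R_1$, on which the constants may depend. It will be chosen in Section 4.1.

### 3.1. The action and its kernel

**Proposition 2.** *There are constants $0<r<r_0$ and a bounded holomorphic function $\Phi(t,x,w)$, defined for complex $|t|,|w|<r_0$ and $x$ within $r_0$ of the ball of radius $R_1+1$, such that*

$$
\Phi(t,x,w)=\tfrac12(w-tb(x))\cdot a(x)^{-1}(w-tb(x))+O\big((|t|+|w|)^3\big). \tag{3}
$$

*Put $w=y-x$ and $S_t(x,y)=\Phi(t,x,w)/t$. Let $x,y,z$ be real points of that ball at mutual distances at most $r$, and let $0<s<t\le r$. Then:*

(a) *$S$ is real, and $\partial_tS+\frac12\nabla_yS\cdot a(y)\nabla_yS+b(y)\cdot\nabla_yS=0$.*

(b) *$|\nabla_yS|\le C(1+|w|/t)$. Each of $t\nabla^2_{xx}S$, $t\nabla^2_{yy}S$ and $-t\nabla^2_{xy}S$ equals $a(x)^{-1}+O(t+|w|)$ and has a bounded inverse.*

(c) *There is a point $\gamma=\gamma(s,t,x,y)$, with $|\gamma-x|\le Cs(1+|w|/t)$, such that*

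$$
S_s(x,z)+S_{t-s}(z,y)\ge S_t(x,y)+c\,|z-\gamma|^2/\nu,\qquad \nu=s(t-s)/t. \tag{4}
$$

(d) *The functions $\Phi$ and $\gamma$, and the derivatives of $\Phi,a,b$ up to order two, are computable.*

Our approximation to the transition density is

$$
q_t(x,y)=(2\pi\varepsilon^2t)^{-d/2}(\det a(x))^{-1/2}\exp\{-S_t(x,y)/\varepsilon^2\}. \tag{5}
$$

After decreasing $r$, (3) gives

$$
c|w|^2-Ct^2\le\Phi\le C(|w|^2+t^2),\qquad q_t(x,y)\le C\mathrm e^{Ct/\varepsilon^2}\mathcal N_{C\varepsilon^2t}(w). \tag{6}
$$

Let $\tilde\gamma$ be a computed point within $\varepsilon\sqrt\nu$ of $\gamma$. Then (4) gives

$$
\Big(1+\frac{|z-\gamma|}{\varepsilon\sqrt\nu}\Big)q_s(x,z)\,q_{t-s}(z,y)\le C\,q_t(x,y)\,\mathcal N_{C\varepsilon^2\nu}(z-\tilde\gamma). \tag{7}
$$

Unlike (6), this inequality loses no factor that depends on $\varepsilon$. That is why long time steps are possible.

### 3.2. A sharp coin

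Let $\delta\le\min(r,1)/2$. Take a $C^2$, piecewise polynomial function $\chi$ of $|z-x|^2/\delta^2$ with values in $[0,1]$, equal to $1$ for $|z-x|\le\delta/2$ and to $0$ for $|z-x|\ge\delta$. Let $\mathcal L^*$ be the forward operator of (1), acting on $z$, and set

$$
u_s(x,z)=\chi\,q_s(x,z),\qquad g_s(x,z)=(\mathcal L^*-\partial_s)u_s(x,z).
$$

Fix $y$ with $|y|\le R_1$. For $|x-y|\le2\delta$ define

$$
f_t=\exp\{-c_0\delta^2/(\varepsilon^2t)\},\qquad W_t(x)=2q_t(x,y)\,\mathbb I[|x-y|\le\delta]+f_t .
$$

For $|x-y|\le\delta$ we use the following probability density on $(0,t)\times\mathbf R^d$:

$$
\omega(s,z)=\frac{\mathcal N_{C_1\varepsilon^2\nu}(z-\tilde\gamma)+\mathcal N_{C_1\varepsilon^2s}(z-x)+\mathcal N_{C_1\varepsilon^2(t-s)}(z-y)}{6\sqrt{st}}. \tag{8}
$$

Under $\omega$, the ratio $s/t$ is the square of a uniform variable.

**Proposition 3.** *The constants $c_0,C_1,\delta$, and further constants $h_0\le T$ and $\delta_0\le\delta/2$, can be chosen so that the following hold for $t\le h_0$.*

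(a) *If $|x-y|\le\delta$, then*

$$
p_t(x,y)=u_t(x,y)+\int_0^t\!\!\int g_s(x,z)\,p_{t-s}(z,y)\,\mathrm dz\,\mathrm ds. \tag{9}
$$

*Moreover, for $0<s<t$ and $|z-x|\le\delta$,*

$$
\{|g_s(x,z)|+q_s(x,z)\}\,W_{t-s}(z)\le\tfrac1{16}W_t(x)\,\omega(s,z), \tag{10}
$$

$$
|g_s(x,z)|+q_s(x,z)\le Cs^{-1/2}\mathrm e^{Cs/\varepsilon^2}\mathcal N_{C\varepsilon^2s}(z-x). \tag{11}
$$

(b) *If $\delta<|x-y|\le2\delta$, then $M_t(x,y)\le f_t$.*

(c) *If $|x-y|\le\delta_0$, then $f_t\le q_t(x,y)$.*

We now randomize (9). The two routines below return values in $\{-1,0,1\}$.

**Algorithm 1**

*Routine* Density$(t,x)$, *for* $|x-y|\le2\delta$:

1. *If $|x-y|>\delta$, return the product of the crude coin and an $M_t(x,y)/f_t$-coin.*
2. *Otherwise, return a $2u_t(x,y)/W_t(x)$-coin with probability $1/2$, return* Correction$(t,x)$ *with probability $1/16$, and return $0$ with the remaining probability.*

*Routine* Correction$(t,x)$, *for* $|x-y|\le\delta$:

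1. *Draw $(s,z)$ from $\omega$. If $|z-x|>\delta$, return $0$.*
2. *Draw a sign $\pm1$ with mean $\theta=16\,g_s(x,z)W_{t-s}(z)/\{W_t(x)\,\omega(s,z)\}$.*
3. *Return this sign multiplied by* Density$(t-s,z)$.

**Theorem 2.** *Assume Conditions 1 and 2. If $|y|\le R_1$, $|x-y|\le\delta_0$ and $t\le h_0$, then $\frac12q_t(x,y)\le p_t(x,y)\le2q_t(x,y)$. A $p_t(x,y)/(2q_t(x,y))$-coin can be produced at expected cost at most $C\log^\kappa(\mathrm e/(\varepsilon t))$.*

*Proof.* By Proposition 3, all the probabilities in Algorithm 1 are legitimate and $|\theta|\le1$. Each call of Density leads to another with probability at most $1/16$, so the recursion terminates.

Put $\mathcal E(t,x)=W_t(x)\,\mathrm E[\text{Density}(t,x)]-p_t(x,y)$. This vanishes for $\delta<|x-y|\le2\delta$. For $|x-y|\le\delta$, the definition of the routines and (9) give

$$
\mathcal E(t,x)=\int_0^t\!\!\int g_s(x,z)\,\mathcal E(t-s,z)\,\mathrm dz\,\mathrm ds .
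$$

Fix $\varepsilon$. By (2), (6) and (11), there are numbers $C_\varepsilon,v$ such that, on the relevant domains,
$$
|\mathcal E(t,x)|\le W_t(x)+M_t(x,y)\le C_\varepsilon\mathcal N_{vt}(x-y),\qquad |g_s(x,z)|\le C_\varepsilon s^{-1/2}\mathcal N_{vs}(z-x).
$$
Iterating $2j$ times bounds $|\mathcal E(t,x)|$ by $C_\varepsilon^{2j+1}(\pi t)^j\mathcal N_{vt}(x-y)/j!$. Hence $\mathcal E=0$.

Now let $|x-y|\le\delta_0$, so that $u=q$ and $W\le3q$ at $(t,x,y)$. The output $\xi$ of Correction$(t,x)$ has mean $16(p-q)/W$. Therefore $|p-q|\le3q/16$. Given $\xi$, toss a coin with success probability $\frac12+\xi W/(32q)$, which lies in $[0,1]$. Its unconditional mean is $p/(2q)$.

For the cost, write $\theta=(g_s/q_s)\,\Theta$. By (10), $0\le\Theta(1+|g_s/q_s|)\le1$. To find $\theta$ within $O(2^{-j})$ it is therefore enough to know $g_s/q_s$ with absolute error $2^{-j}$ and $\Theta$ with relative error $2^{-j}$. By Proposition 2(d) this costs at most

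$$
C\{j+\log(\mathrm e/(\varepsilon s(t-s)))\}^\kappa .
$$

The other coins are handled in the same way, and (F1) applies. At depth $i$, the logarithm above is at most $2\log(\mathrm e/(\varepsilon t))$, for the initial $t$, plus $O(i+1)$ terms of the form $-\log\upsilon^2$ or $-\log(1-\upsilon^2)$ with $\upsilon$ uniform. These terms have all moments. Reaching depth $i$ requires $i$ events of probability $1/16$ that are independent of them. Summing over $i$ gives the bound. □

We call this the *sharp coin*.

## 4. The case of distant end points

### 4.1. Chains of high energy

A *chain* consists of times $0=\tau_0<\dots<\tau_m=T$ and points $z_0=x,z_1,\dots,z_m$. Put $h_i=\tau_i-\tau_{i-1}$ and $w_i=z_i-z_{i-1}$, and define the *energy* $D=\sum_i|w_i|^2/h_i$. By the Cauchy–Schwarz inequality, $|z_i|\le R+\sqrt{TD}$. Hence

$$
A(z_m)-A(x)+\lambda T\le C_0+\frac D{4\lambda},\qquad \lambda\sum_i(1+|z_{i-1}|+|z_i|)\le C(m)+\frac D{4\lambda},
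$$

where $C_0>0$ does not depend on the chain or on $m$. Choose a constant $I_0$ such that

$$
I_0\ge1+\tfrac T2\,(v-b(z))\cdot a(z)^{-1}(v-b(z))\qquad\text{for } |z|\le R,\ |v|\le 2R/T,
$$

and set $D_0=4\lambda(C_0+I_0+1)+4R^2/T$. In a product of the bounds (2), the terms in $A$ telescope. Thus every chain with $D\ge D_0$ satisfies

$$
\prod_{i=1}^mM_{h_i}(z_{i-1},z_i)\le C(m)\,\Gamma,\qquad \Gamma:=\mathrm e^{-(I_0+1)/\varepsilon^2}\prod_{i=1}^m\mathcal N_{2\lambda\varepsilon^2h_i}(w_i). \tag{12}
$$

Apply Section 3 with $R_1=R+2\sqrt{TD_0}$. We use a grid with $m\ge3$ steps and $h/2\le h_i\le2h$, where $h=T/m$. The number $m$ is a constant, so large that $2h\le h_0$ and $2\sqrt{2hD_0}\le\delta_0$.

Let $z$ be the vector of free points. For a bridge it is $(z_1,\dots,z_{m-1})$, with $z_m=y$. For the second target it is $(z_1,\dots,z_m)$, and $y$ will denote a fixed point of $U$ with $|y|\le R$. Let $\Omega$ be the whole space in the first case and $\{z_m\in U\}$ in the second. Under $\mathbb Q$, the density of $z$ is $\Pi\,\mathbb I_\Omega/Z$, where

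$$
\Pi(z)=\prod_ip_{h_i}(z_{i-1},z_i).
$$

On $\mathcal G=\{D\le4D_0\}$, Theorem 2 applies to every link. There we put $F(z)=\sum_iS_{h_i}(z_{i-1},z_i)$. The chain that moves from $x$ to $y$ at constant velocity has $D<D_0$, and by (3) it has $F\le I_0-1+O(h)$. We take $m$ large enough that $F\le I_0$ for this chain.

Define $\bar\Pi=\prod_i2q_{h_i}(z_{i-1},z_i)$ on $\mathcal G$, and $\bar\Pi=\prod_iM_{h_i}(z_{i-1},z_i)$ off $\mathcal G$. A product of $m$ sharp coins, or of $m$ crude coins, is a $\Pi/\bar\Pi$-coin. Also,

$$
\Pi,\quad\bar\Pi\quad\text{and}\quad\varepsilon^{-dm}\mathrm e^{-F/\varepsilon^2}\quad\text{agree on }\mathcal G\text{ up to constant factors.} \tag{13}
$$

### 4.2. Envelopes for degenerate Laplace integrals

An *envelope* for a non-negative function is a function $G$ above it with three properties: $\int G$ is known, $G$ can be evaluated exactly at cost $C\ell^\kappa$, and $G/\int G$ can be sampled at the same cost.

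The mass of $\mathrm e^{-F/\varepsilon^2}$ can lie near a curved or singular set, so Gaussian approximations at the minima do not suffice. The next result needs no information about the minima.

**Proposition 4.** *Let $Q$ be a cube of fixed size in dimension at most $2d$. Let $\Psi$ be real and computable on $Q$, and holomorphic and bounded by $C$ on $Q^*$. Let $V\subset Q$ be a non-empty closed semi-algebraic set of size at most $C$, and let $N$ be a constant. Then an envelope $G$ for $\mathrm e^{-\Psi/\varepsilon^2}\mathbb I_V$, supported in $Q$, can be constructed at cost $C\ell^\kappa$, with*

$$
\int G\le C\ell^\kappa\Big(\int_V\mathrm e^{-\Psi/\varepsilon^2}+\varepsilon^N\mathrm e^{-\min_V\Psi/\varepsilon^2}\Big). \tag{14}
$$

The function $F$ has many more than $2d$ variables. Near its almost-minimal points, however, it is uniformly convex in $(z_2,\dots,z_{m-1})$. This is a discrete form of Jacobi's theorem, and it leads to the following result.

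**Proposition 5.** *An envelope $G$ for $\bar\Pi\,\mathbb I_\Omega$ with $\int G\le C\ell^\kappa Z$ can be constructed at cost $C\ell^\kappa$. Moreover, for some constant $N$,*

$$
Z\ge c\,\varepsilon^N\mathrm e^{-I_0/\varepsilon^2}. \tag{15}
$$

**Algorithm 2**

1. *Construct the envelope $G$ of Proposition 5.*
2. *Draw $z$ from $G/\int G$.*
3. *Toss a $\bar\Pi(z)\mathbb I_\Omega(z)/G(z)$-coin. On failure, go to step 2.*
4. *For each link toss the sharp coin if $z\in\mathcal G$, and the crude coin otherwise. If any of them fails, go to step 2.*
5. *Return the skeleton $\{(\tau_i,z_i)\}$.*

## 5. The efficiency of the algorithm

*Proof of Theorem 1.* A single pass through steps 2–4 yields an accepted value with sub-probability density $\Pi\,\mathbb I_\Omega/\int G$. The skeleton therefore has the right law, and the acceptance probability is $Z/\int G\ge c\ell^{-\kappa}$. By (F1), Theorem 2 and Condition 2, a pass has expected cost at most $C\ell^\kappa$. Wald's identity gives the same form of bound for Algorithm 2.

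For (b), multiply the acceptance indicator of one pass by $\int G$. The result is non-negative, with mean $Z$ and variance at most $Z\int G\le C\ell^\kappa Z^2$. Now average $Cn\ell^\kappa$ independent copies.

For (a), start from the uniform grid. Move each interior grid time by at most $h/4$, so that it is at distance at least $\min(\Delta,h)/8$ from every $t_j$. Run Algorithm 2, and then insert the requested times one at a time.

Let $s$ be the next time to insert. Let $s_-<s<s_+$ be its neighbours in the current skeleton, with values $x'$ and $y'$, and put $t=s_+-s_-\le2h$. Given the skeleton, $X_s$ has density

$$
\zeta\mapsto p_{s-s_-}(x',\zeta)\,p_{s_+-s}(\zeta,y')/p_t(x',y').
$$

Consider the chain through $(0,x),(s_-,x'),(s,\zeta),(s_+,y'),(T,z_m)$. Here and below, links of zero duration are omitted. Let $D(\zeta)$ be its energy, and let $\Gamma(\zeta)$ be as in (12). We sample $\zeta$ by rejection, using a sum of two Gaussian bounds.

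If $D(\zeta)\le D_0$, use sharp coins for the two factors. By (7), the product of their denominators is at most $Cq_t(x',y')$ times a Gaussian density in $\zeta$. This bound is included only when $\min_\zeta D(\zeta)\le D_0$. In that case Theorem 2 applies to $(t,x',y')$, so the bound has mass at most $Cp_t(x',y')$.

If $D(\zeta)>D_0$, use crude coins. By (12), the product of their denominators is at most

$$
\frac{C\,\Gamma(\zeta)}{M_{s_-}(x,x')\,M_{T-s_+}(y',z_m)},
$$

which is a known multiple of a Gaussian density in $\zeta$.

Given the skeleton, the expected number of trials is the total mass of the two bounds divided by $p_t(x',y')$. The free variables among $(x',y',z_m)$ have density at most
$$
Z^{-1}p_{s_-}(x,x')\,p_t(x',y')\,p_{T-s_+}(y',z_m).
$$
Since $p\le M$, the unconditional expected number of trials is at most

$$
C+CZ^{-1}\int\Gamma\le C+CZ^{-1}\varepsilon^{-d}\mathrm e^{-(I_0+1)/\varepsilon^2}\le C .
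$$

Here the integral is over all free points of the chain, and the last step uses (15). Each trial has expected cost at most $C\log^\kappa(\mathrm e/(\varepsilon\Delta))$, whatever the skeleton. Summing over the $n$ insertions proves (a). □

### 5.1. Finite smoothness is not enough

Take $d=1$, $\sigma=1$, $x=0$ and $T=2$. For $k\ge1$, let $\mathcal B_k$ be the class of smooth drifts with $1\le b\le2$ whose derivatives of orders $1,\dots,k$ are bounded by $1$. The proof of Proposition 1(i) supplies the crude coin for this class.

**Theorem 3.** *Suppose that an algorithm accesses $b$ only through point evaluations and, for every $b\in\mathcal B_k$, samples $X_1$ with total variation error at most $1/10$. Then, for small $\varepsilon$ and some $b$, it makes at least $c_k\varepsilon^{-1/(k+1)}$ evaluations on average, where $c_k>0$ depends only on $k$. The same worst-case bound holds for an algorithm that samples $X_1$ given $X_2=y$ to this accuracy for every $b\in\mathcal B_k$ and $|y|\le3$.*

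*Proof.* We use the familiar device of hiding a bump. Constants in this proof depend only on $k$. Let $\rho\ge0$ be a non-zero smooth function supported in $(0,1)$, small enough that

$$
b_j(u)=1+n^{-k}\rho(2nu-j),\qquad0\le j<n,
$$

belongs to $\mathcal B_k$ for every $n$. The bumps have disjoint supports in $(0,1/2)$. For $t\ge1/2$, the solution of $\psi_j'=b_j(\psi_j)$, $\psi_j(0)=0$, is $\psi_j(t)=t+\alpha$. The shift $\alpha=\int(1-1/b_j)$ does not depend on $j$, and $cn^{-k-1}\le\alpha\le1/4$.

Under $b_j$, Gronwall's inequality gives $\sup|X-\psi_j|\le\mathrm e^2\varepsilon\sup|B|$ on $[0,2]$. Choose $C_2$ with $\mathrm P[\mathrm e^2\sup|B|>C_2]\le0.01$. Then choose $n$ of order $\varepsilon^{-1/(k+1)}$ such that $\alpha\ge8C_2\varepsilon$. Under $b_j$, with probability at least $0.99$,

$$
X_1>1+\alpha/2,\qquad X_1-X_2/2>\alpha/4,\qquad|X_2|\le3 .
$$

Under $b\equiv1$, the first event has probability at most $0.01$. So does the second, conditionally on any value of $X_2$.

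The output laws of an unconditional sampler under $b\equiv1$ and under $b_j$ must therefore differ by at least $1/2$ in total variation. The two runs coincide until an evaluation falls in the $j$th bump. So the run with $b\equiv1$ visits each bump with probability at least $1/2$, and makes at least $n/2$ evaluations on average.

For bridges, let $Y_j$ be the set of $y\in[-3,3]$ for which the second event has conditional probability at least $0.9$ under $b_j$. Markov's inequality gives $\mathrm P[X_2\in Y_j]\ge0.9$ under $b_j$. The drift of $X-\psi_j$ is at most $|X-\psi_j|$ in absolute value. By Girsanov's theorem, the law of $X-\psi_j$ has relative entropy at most $C$ with respect to that of $\varepsilon B$. Hence $\mathrm P[2+\alpha+\varepsilon B_2\in Y_j]\ge c$.

This Gaussian law does not depend on $j$, so some $y$ lies in at least $cn$ of the sets $Y_j$. For that $y$, the preceding argument applies to each of those bumps. □

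## 6. Applications

### 6.1. The logistic growth model

The example of Beskos *et al.* (2006, Section 5) is

$$
\mathrm dV_t=rV_t(1-V_t/K)\,\mathrm dt+\beta V_t\,\mathrm dB_t ,
$$

where $r$ now denotes the growth rate. The process $X=\log(V/K)$ does not explode, and it solves (1) with $\varepsilon=\beta$, $\sigma=1$ and $b(u)=r-\beta^2/2-r\mathrm e^u$. We have

$$
(b^2+\beta^2b')(u)=r^2\mathrm e^{2u}-2r^2\mathrm e^u+(r-\beta^2/2)^2,\qquad A(u)=(r-\beta^2/2)u-r(\mathrm e^u-1).
$$

So Condition 1 and case (ii) of Proposition 1 hold uniformly in $\beta\le1$, for fixed $r$ and $T$. By Theorem 1, the model and its bridges can be simulated exactly at given times at a cost polynomial in $\log(1/\beta)$, when the prescribed values of $V/K$ lie in a fixed compact subset of $(0,\infty)$.

The algorithm used in that paper has a Poisson rate of at least $r^2/(2\beta^2)$ per unit time. Its quadratic slowdown for small $\beta$ is thus a feature of that algorithm, and is not forced by exactness.

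### 6.2. Likelihoods and rare events

Suppose that $X$ is observed at times $0,T,\dots,nT$, with values in the ball of radius $R$. Estimate each transition density independently by Theorem 1(b), and multiply the estimates. The product is a non-negative unbiased estimator of the likelihood. Its relative variance is at most $(1+1/n)^n-1<\mathrm e-1$, and its expected cost is at most $Cn^2\ell^\kappa$. These bounds are uniform over any parameter set on which Conditions 1 and 2 hold with common constants. They therefore also cover parameter values under which the data are exponentially unlikely.

For the second target, Theorem 1 gives independent, unweighted draws conditioned on $\{X_T\in U\}$, together with an estimator of its probability that has bounded relative variance. It applies, for instance, to a rotationally symmetric planar model satisfying the two conditions, started at the origin, with $U$ the exterior of a disc. In that case there is a continuum of most likely paths.

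## 7. Conclusions

For analytic elliptic diffusions that admit a crude coin, small noise raises the cost of exact simulation by at most a power of $\log(1/\varepsilon)$. This remains so after conditioning on an exponentially unlikely end point. The retrospective principle is what makes it possible: the acceptance test looks at a bounded expected number of intermediate points, once the proposal follows the action.

The result concerns the order of growth in $\varepsilon$ in the real-number model, and we do not claim that the algorithm is practical as it stands. The constant $C$ can grow very quickly with $T$ and $R$, and quantifier elimination makes $\kappa$ large. We have not determined the best exponent. Condition 2 has been verified only in the two cases of Proposition 1. Establishing it, or a substitute, for unbounded drifts that are not gradients is a natural next problem.

## Appendix

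**Proof of Proposition 1.** If an explicit bound $M'$ satisfies $M'\le M$, then a $p/M'$-coin can be thinned to a $p/M$-coin. It is therefore enough to find such a bound for some large $\lambda$.

(i) We use the following result of Blanchet *et al.* (2026, Section 3.3, equation (10), and Lemma B.5). For an SDE with unit noise level and coefficients as in (i), there are constants $K_*,c_*,h_*$, depending only on the dimension and the coefficient bounds, such that a $p_t(x,y)/\{K_*\mathcal N_{c_*t}(y-x)\}$-coin has uniformly bounded expected cost for all $x,y$ and $t\le h_*$.

The process $\varepsilon^{-2}X_{\varepsilon^2s}$ has unit noise level and coefficients $b(\varepsilon^2\cdot)$ and $\sigma(\varepsilon^2\cdot)$, which obey the same bounds. For $X$ we thus have a coin with denominator $K_*\mathcal N_{c_*\varepsilon^2t}$ when $t\le\varepsilon^2h_*$.

For general $t\le T$, find by doubling the least power of two $n\ge1$ with $t/n\le\varepsilon^2h_*$. With probability $1-1/n$, return $0$. Otherwise draw a Brownian bridge from $x$ to $y$, with variance parameter $c_*\varepsilon^2$, at the times $it/n$, and return the product of the coins for its $n$ links. The expected cost is $O(\ell)$. By the Chapman–Kolmogorov equation, the mean is $p_t(x,y)/\{nK_*^n\mathcal N_{c_*\varepsilon^2t}(y-x)\}$. Since $nK_*^n\le C\mathrm e^{Ct/\varepsilon^2}$, Condition 2 holds with $A=0$.

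(ii) Put $\phi=\frac12(b^2+\varepsilon^2b')+k\ge0$. Girsanov's theorem and Itô's formula give

$$
p_t(x,y)=\mathcal N_{\varepsilon^2t}(y-x)\,\mathrm e^{\{A(y)-A(x)+kt\}/\varepsilon^2}\;\mathrm E\Big[\exp\Big\{-\varepsilon^{-2}\int_0^t\phi(Y_s)\,\mathrm ds\Big\}\Big],
$$

where $Y$ is a Brownian bridge from $x$ to $y$ with variance parameter $\varepsilon^2$. One trial of Exact Algorithm 2 of Beskos *et al.* (2006, Sections 3 and 6.2) is a coin for the last expectation. It draws the maximum $Y^*$, and then reveals $Y$ at the points of a Poisson process of rate $\varepsilon^{-2}k(2+\mathrm e^{kY^*})$.

When these points are generated in time order, the expected cost is at most $CL$, where $L=(1+t/\varepsilon^2)\mathrm e^{k(|x|+|y|)}$. Run the trial with probability $1/L$, and return $0$ otherwise. The expected cost becomes bounded, and the denominator is multiplied by $L$, which (2) permits. □

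**Proof of Proposition 2.** For $\vartheta\in[0,1]$ consider the system

$$
Y'=a(Y)P+t\,b(Y),\qquad P'=-\nabla_Y\{\tfrac12P\cdot a(Y)P+t\,b(Y)\cdot P\},\qquad(Y,P)(0)=(x,P_0).
$$

Let $x$ be complex and near the ball, and let $\eta=|t|+|P_0|$ be small. Picard iteration converges uniformly. The solution is holomorphic in $(t,x,P_0)$, and

$$
P(\vartheta)=P_0+O(\eta^2),\qquad Y(\vartheta)=x+\vartheta\{a(x)P_0+tb(x)\}+O(\vartheta\eta^2).
$$

When $|t|,|w|<r_0$, the map $P_0\mapsto P_0-a(x)^{-1}\{Y(1)-x-w\}$ is a contraction of a fixed small ball. So $Y(1)=x+w$ has exactly one solution $P_0$ in that ball. It is holomorphic and equals $a(x)^{-1}(w-tb(x))+O((|t|+|w|)^2)$. Define

$$
\Phi=\tfrac12\int_0^1P\cdot a(Y)P\,\mathrm d\vartheta .
$$

This gives (3). Cauchy's estimates, applied to the remainder in (3), give (b) once $r$ is small compared with $r_0$.

For real arguments, $\gamma(s)=Y(s/t)$ and $\xi(s)=P(s/t)/t$ solve Hamilton's equations for $H(y,\xi)=\frac12\xi\cdot a(y)\xi+b(y)\cdot\xi$. Their action $\int_0^t(\xi\cdot\gamma'-H)\,\mathrm ds$ equals $S_t(x,y)$. The first variation formula (Arnold 1989, Section 46) reads

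$$
\mathrm dS=\xi(t)\cdot\mathrm dy-\xi(0)\cdot\mathrm dx-H\,\mathrm dt ,
$$

and (a) follows.

The arcs of this extremal over $[0,s]$ and $[s,t]$ have scaled initial momenta $(s/t)P_0$ and $(1-s/t)P(s/t)$. Both lie in the uniqueness ball, so these arcs are the extremals that define $S_s(x,\gamma(s))$ and $S_{t-s}(\gamma(s),y)$. Thus the left side of (4) equals $S_t(x,y)$ at $z=\gamma(s)$, and by the first variation formula its gradient vanishes there. The Hessian estimates in (b) remain valid at distances up to $Cr$. So its Hessian is at least $c\{1/s+1/(t-s)\}I=(c/\nu)I$ on a ball containing $z$ and $\gamma(s)$. This proves (4). The bound on $|\gamma-x|$ follows from the expansion of $Y$.

For (d), replace $a$ and $b$ by their interpolants of degree $j$ on a small cube around $x$, as in (F2). We may assume that $r_0$ is small compared with this cube. Since $Y,P,P_0$ are fixed points of uniform contractions, they and $\Phi$ change by $O(2^{-j})$.

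For polynomial coefficients, expand $Y$ and $P$ in powers of $(t,P_0)$. The terms of degree $i$ in $P'$ involve only terms of lower degree in $Y$ and $P$. Those in $Y'$ involve, in addition, only the terms of degree $i$ in $P$. All terms are therefore found recursively, and have degree at most $i$ in $\vartheta$. Reverting the series $Y(1)-x=w$ and substituting gives the Taylor polynomials of degree $j$ in $(t,w)$ of $\Phi$ and $Y(\vartheta)$, in $Cj^\kappa$ operations. Their error is $O(2^{-j})$ by Cauchy's estimates. Derivatives of fixed order are obtained from finite differences, with $O(j)$ digits of working accuracy. □

**Proof of Proposition 3.** In this proof $C$ and $c$ do not depend on $\delta$. We take $h_0\le\delta^4$, as small as required once $\delta$ is fixed.

By Proposition 2(a), the terms of order $\varepsilon^{-2}$ cancel in the defect of $q_s(x,z)$. What remains is

$$
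\frac{(\mathcal L^*-\partial_s)q}{q}=\frac d{2s}-\frac12\sum_{i,j}a_{ij}\partial_{ij}S-\sum_{i,j}\partial_ia_{ij}\,\partial_jS+\frac{\varepsilon^2}2\sum_{i,j}\partial_{ij}a_{ij}-\operatorname{div}b .
$$

By Proposition 2(b), this is $O(1+|z-x|/s)$. The derivatives of $\chi$ contribute to $g/q$ the terms

$$
\frac{\varepsilon^2}2\sum_{i,j}a_{ij}\partial_{ij}\chi+\varepsilon^2\sum_{i,j}\partial_ia_{ij}\,\partial_j\chi-(a\nabla S+b)\cdot\nabla\chi .
$$

These vanish unless $|z-x|\ge\delta/2$, and are $O(\delta^{-2}+1/s)=O(1/s)$. Hence, for $|z-x|\le\delta$,

$$
|g_s|+q_s\le Cq_s\big\{1+|z-x|/s+s^{-1}\mathbb I[|z-x|\ge\delta/2]\big\}. \tag{16}
$$

The last term in braces is at most $4|z-x|^2/(\delta^2s)$, and $\delta^{-2}\le s^{-1/2}$. Absorbing powers of $|z-x|/(\varepsilon\sqrt s)$ into the Gaussian in (6) gives (11).

To prove (9), take a test function $\varphi\in C_c^\infty$ and put $\psi(s,z)=\mathrm E_z[\varphi(X_{t-s})]$. The backward equation and integration by parts give $\frac{\mathrm d}{\mathrm ds}\int u_s\psi=-\int g_s\psi$. By (3) and (6), $u_s(x,\cdot)$ tends to the unit mass at $x$ as $s\downarrow0$. Integrating in $s$ yields (9) for almost every $y$. Both sides are continuous in $y$: by (11) and $p\le M$, the part of the integral with $s>t-\eta$ is locally uniformly $O(\eta)$ for fixed $\varepsilon$ and $t$, and dominated convergence handles the rest.

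For (10), multiply (16) by $W_{t-s}(z)$ and consider three contributions.

*The main term.* Let $|z-y|\le\delta$. Proposition 2(c) gives

$$
1+\frac{|z-x|}s\le\frac{C\delta}t+s^{-1/2}\,\frac{|z-\gamma|}{\varepsilon\sqrt\nu}.
$$

So, by (7),
$$
(1+|z-x|/s)\,q_s(x,z)\,q_{t-s}(z,y)\le C(\delta/t+s^{-1/2})\,q_t(x,y)\,\mathcal N_{C\varepsilon^2\nu}(z-\tilde\gamma).
$$

*The cut-off term.* Let $|z-y|\le\delta$ and $|z-x|\ge\delta/2$. For small $h_0$, (6) gives $s^{-1}q_s(x,z)\le\exp\{-c\delta^2/(\varepsilon^2s)\}$. Choose $c_0$ to be at most half of this $c$, and at most $1/(2\lambda)$. Using (6) again, with $h_0$ small,
$$
s^{-1}q_s(x,z)\,q_{t-s}(z,y)\le Cf_t\,\mathcal N_{C\varepsilon^2(t-s)}(z-y).
$$

*The term containing $f$.* Since $1/(t-s)\ge1/t+s/t^2$, we have $f_{t-s}\le f_t\exp\{-c_0\delta^2s/(\varepsilon^2t^2)\}$. For small $h_0$ this cancels the exponential in (11), so
$$
(|g_s|+q_s)f_{t-s}\le Cs^{-1/2}f_t\,\mathcal N_{C\varepsilon^2s}(z-x).
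$$

Each of $1$, $s^{-1/2}$ and $\delta/t$ is at most $\delta/\sqrt{st}$. Let $C_1$ be the largest of the three variance constants. Then the left side of (10) is at most $C\delta\,W_t(x)\,\omega(s,z)$, and we choose $\delta$ with $C\delta\le1/16$.

In case (b), (2) gives
$$
M_t(x,y)\le C(\varepsilon^2t)^{-d/2}\exp\{(C-\delta^2/(\lambda t))/\varepsilon^2\},
$$
which is at most $f_t$ for small $h_0$. In case (c), the prefactor in (5) is at least $1$ for small $h_0$. By (6), it then suffices to make $C(\delta_0^2+h_0^2)\le c_0\delta^2$. □

**Proof of Proposition 4.** Rescale $Q$ to the unit cube, and write $|E|$ for Lebesgue measure. We first prove the following claim.

*Let $E\subset[0,1]^n$, with $n\le2d$, be given by a quantifier-free formula of size $L$, and let $J\ge1$. There is a function $G_E\ge\mathbb I_E$ on $[0,1]^n$ with known integral at most $C(LJ)^\kappa(|E|+2^{-J})$. It can be constructed, evaluated and, after normalization, sampled at cost $C(LJ)^\kappa$.*

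We use induction on $n$. For $n=0$, take $G_E=\mathbb I_E$. For $n\ge1$, write $v=(v',v_n)$. The fibre of $E$ over $v'$ is a union of at most $n_0=2L^2+1$ intervals or points.

Let $\mathcal D(v')$ be the union of the closed dyadic subintervals of $[0,1]$ of length $2^{-J}$ that meet the fibre. If the fibre is empty, let $\mathcal D(v')=[0,1]$. This set can be found by bisection, using (F3). Only intervals meeting both the fibre and its complement need be subdivided, and there are at most $4n_0$ of these at each level.

For $1\le j<J$, let $E_j$ be the set of $v'$ whose fibre contains an open interval of length $2^{-j}$. Let $E_J=[0,1]^{n-1}$. By (F3) these sets have size at most $CL^\kappa$. Define

$$
G_E(v)=\sum_{j=1}^J4n_02^{-j}\,G_{E_j}(v')\,\frac{\mathbb I[v_n\in\mathcal D(v')]}{|\mathcal D(v')|}.
$$

Let $v\in E$, and let $j$ be the least index with $v'\in E_j$. Every component of the fibre has length at most $2^{1-j}$. Hence $|\mathcal D(v')|\le n_0(2^{1-j}+2^{1-J})\le4n_02^{-j}$, and $G_E(v)\ge1$.

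The integral of $G_E$ is $\sum_j4n_02^{-j}\int G_{E_j}$, which is known. Fubini's theorem gives $2^{-j}|E_j|\le|E|$ for $j<J$, and $2^{-J}|E_J|=2^{-J}$. The bound on the integral now follows from the induction hypothesis. To sample, choose $j$ in proportion to its contribution, draw $v'$ recursively, and draw $v_n$ uniformly from $\mathcal D(v')$. The recursion has depth at most $2d$, so the claim is proved.

By (F2), we can find a polynomial $\mathcal P$ of degree at most $C\ell$ with $|\Psi-\mathcal P|\le\varepsilon^2$ on $Q$. By bisection and (F3), we can find $\mathcal P_*$ with $\mathcal P_*\le\min_V\mathcal P\le\mathcal P_*+\varepsilon^2$. Choose $1\le J\le C\ell$ with $2^{-J}\le\varepsilon^N$, and put

$$
V_i=\{v\in V:\mathcal P(v)\le\mathcal P_*+(i+1)\varepsilon^2\},\qquad G=\mathrm e^{1-\mathcal P_*/\varepsilon^2}\Big(\mathrm e^{-J}+\sum_{i=0}^{J-1}\mathrm e^{-i}G_{V_i}\Big)\quad\text{on }Q .
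$$

Considering the integer part of $(\mathcal P(v)-\mathcal P_*)/\varepsilon^2$ shows that $G\ge\mathrm e^{-\Psi/\varepsilon^2}$ on $V$. Also,
$$
\mathrm e^{-i-\mathcal P_*/\varepsilon^2}|V_i|\le\mathrm e^2\int_V\mathrm e^{-\Psi/\varepsilon^2},\qquad \mathcal P_*\ge\min_V\Psi-2\varepsilon^2 .
$$
Together with the claim, these inequalities give (14). □

**Proof of Proposition 5.** *Step 1: a lower bound for $Z$.* The function $\sqrt D$ is Lipschitz in $z$. So there is a constant $r_1$ such that the real ball of radius $r_1$ about any point with $D\le D_0$ lies in $\mathcal G$, and $F$ is holomorphic and bounded on the corresponding complex ball.

Let $0<\rho\le1$, and let $u\in U$ with $|u|\le R_1$. Then the part of $U$ within distance $\rho$ of $u$ contains a ball of radius $c\rho^{C}$. Indeed, the infimum over $u$ of the supremum of the possible radii is a non-decreasing semi-algebraic function of $\rho$. It is positive by compactness, since $U$ is the closure of its interior. It is therefore bounded below by a power of $\rho$ (Bochnak *et al.* 1998, Section 2.6).

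Integrating over a neighbourhood of radius $c\varepsilon^2$, and using (13), we obtain a constant $N$ such that

$$
Z\ge c\,\varepsilon^{-dm}\int_{\mathcal G\cap\Omega}\mathrm e^{-F/\varepsilon^2}\ge c\,\varepsilon^{N-dm}\mathrm e^{-F(z)/\varepsilon^2}\qquad\text{for all }z\in\Omega\text{ with }D\le D_0. \tag{17}
$$

The chain of constant velocity gives (15).

*Step 2: high energy.* By (12), (13) and $p\le M$, we have $\bar\Pi\le C\Gamma$ wherever $D\ge D_0$. The function $\Gamma$ is a known multiple of a Gaussian density, and $\int\Gamma\le CZ$ by (15).

The same inequalities give $F\ge I_0+1-C\varepsilon^2$ where $D_0\le D\le4D_0$. So $F\ge I_0+\frac12$ there, provided $\varepsilon\le\varepsilon_0$ for a suitable constant $\varepsilon_0$. If $\varepsilon>\varepsilon_0$, then $Z\ge c$, and $\bar\Pi\le C$ on the bounded set $\mathcal G$. In that case $C(\Gamma+\mathcal N_1)$ is the required envelope.

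From now on let $\varepsilon\le\varepsilon_0$. Put $F_*=\min_{\mathcal G\cap\Omega}F$, so that $F_*\le I_0$. Every point of $\mathcal G$ with $F<F_*+\frac12$ has $D<D_0$. In particular, (17) holds with $F(z)=F_*$.

*Step 3: locating the almost-minimal points.* Let $\eta<\frac12$ be a small constant, to be fixed in Steps 4 and 5. Take a finite subset of $\mathcal G\cap\Omega$ such that every point of $\Omega$ with $D\le D_0$ is within $\eta$ of a member at which $F$ differs by at most $\eta/16$. A fine lattice in the interior points, combined when necessary with a fixed net of $U$ in the ball of radius $R_1$, gives such a set of bounded cardinality.

Evaluate $F$ on this set to within $\eta/16$, and let $\tilde F$ be the smallest value found. Then $|\tilde F-F_*|\le\eta/8$. Retain the members whose computed value is at most $\tilde F+\eta/2$. Each retained point $\zeta$ has $F(\zeta)\le F_*+\eta$.

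If $z\in\Omega$ has $D\le D_0$ and is farther than $\eta$ from all retained points, then
$$
F(z)\ge F^+:=\tilde F+3\eta/8\ge F_*+\eta/4 .
$$
At such points $\bar\Pi\le C\varepsilon^{-dm}\mathrm e^{-F^+/\varepsilon^2}\mathcal N_1$. By (17), this bound has mass at most $CZ$.

*Step 4: convexity near a retained point.* In this step the constants do not depend on $\eta$. Keep $z_m=\zeta_m$ fixed, and regard $F$ as a function of $z_1,\dots,z_{m-1}$. Within distance $r_1$ of $\zeta$, we have $F\ge F(\zeta)-\eta$. Taylor's formula, with steps $\eta^{1/2}$ and $\eta^{1/3}$, gives

$$
|\nabla F(\zeta)|\le C\eta^{1/2},\qquad\mathcal H:=\nabla^2F(\zeta)+C\eta^{1/3}I\succeq0 .
$$

The matrix $\mathcal H$ is bounded and block tridiagonal. By Proposition 2(b), the blocks next to the diagonal have bounded inverses. Let $\xi=(\xi_1,\dots,\xi_{m-1})$ have $\xi_1=0$. The block rows of $\mathcal H\xi$ determine $\xi_2,\xi_3,\dots$ in turn, so $|\xi|\le C|\mathcal H\xi|$. Since $\mathcal H\succeq0$, we also have $|\mathcal H\xi|^2\le\|\mathcal H\|\,\xi\cdot\mathcal H\xi$. Hence $\xi\cdot\mathcal H\xi\ge c|\xi|^2$.

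For small $\eta$, it follows that the Hessian of $F$ in $z'=(z_2,\dots,z_{m-1})$ is at least $cI$ at $\zeta$. The same then holds, with a smaller $c$, on a ball about $\zeta$ in all the free variables, whose radius $r_2\le r_1/2$ does not depend on $\eta$.

*Step 5: the envelope near a retained point.* Let $v$ denote the remaining free variables: $z_1$ for a bridge, and $(z_1,z_m)$ otherwise. Consider the map

$$
z'\mapsto z'-\{\nabla^2_{z'z'}F(\zeta)\}^{-1}\nabla_{z'}F(v,z').
$$

For small $\eta$, and for $v$ in a fixed complex neighbourhood of its value at $\zeta$, this is a contraction of a fixed small ball. Its fixed point $\mu(v)$ is holomorphic, and for real $v$ it is real and computable by iteration.

Choose a cube $Q$ of fixed size, centred at the $v$-part of $\zeta$, with $Q^*$ inside that neighbourhood. We may arrange that $(v,\mu(v))$ stays within $r_2/2$ of $\zeta$. Finally, fix $\eta$ smaller than $r_2$ and the half-side of $Q$. Put $\Psi(v)=F(v,\mu(v))$. For $v\in Q$ and $(v,z')$ within $r_2$ of $\zeta$,

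$$
c|z'-\mu(v)|^2\le F(v,z')-\Psi(v)\le C|z'-\mu(v)|^2. \tag{18}
$$

Let $V=Q$ for a bridge, and $V=Q\cap\{z_m\in U\}$ otherwise. Then $\Psi\ge F_*$ on $V$. Let $G_\zeta$ be the envelope of Proposition 4, and let $\tilde\mu(v)$ be a computed point within $\varepsilon$ of $\mu(v)$. By (13) and the lower bound in (18), the function

$$
C\varepsilon^{-dm}\,G_\zeta(v)\exp\{-c|z'-\tilde\mu(v)|^2/\varepsilon^2\}
$$

dominates $\bar\Pi\,\mathbb I_\Omega$ within distance $\eta$ of $\zeta$. It is sampled by drawing $v$ and then a Gaussian $z'$. Its mass is a known constant multiple of $\varepsilon^{-dm}\varepsilon^{d(m-2)}\int G_\zeta$.

The upper bound in (18) gives
$$
\varepsilon^{d(m-2)}\int_V\mathrm e^{-\Psi/\varepsilon^2}\le C\int_{\mathcal G\cap\Omega}\mathrm e^{-F/\varepsilon^2}.
$$
So, by (14) and (17), the mass is at most $C\ell^\kappa Z$.

The sum of these functions over the retained points, together with the bounds from Steps 2 and 3, is the required envelope. □
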